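# On the Worst-Case Loss of the Myopic Sensing Policy under False Alarms in Multi-channel Opportunistic Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses $k$ of $N$ independent, identical, positively correlated two-state Markov channels with false alarm probability $\epsilon$. Wang, Chen, Liu and Al Agha proved that the myopic policy is optimal for regular utilities when $\epsilon$ and the discount factor are below explicit bounds. We determine how much of this guarantee survives without the two bounds. We assume a stationary start and a nonnegative regular utility that stops increasing once $m\ll k$ sensed channels are usable. For every fixed $\epsilon\in(0,1)$ and discount factor in $(0,1]$, the worst-case ratio of optimal to myopic reward is $(R(\epsilon)+o(1))^m$ as $m\to\infty$ with $m/k\to0$, where

$$R(\epsilon)=\max_{h=1,2,\dots}\frac{2-\epsilon^{2h}}{2-\epsilon^{h}}\in(1,\,4-2\sqrt2].$$

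Under the false alarm bound of Wang et al., the base drops to $1$ for every discount factor. For $\epsilon$ bounded away from $1$, we also characterize the families of channels and detectors on which the myopic policy is uniformly asymptotically optimal as $k\to\infty$ for every fixed $m$.

**Index Terms.** Restless multi-armed bandit (RMAB), myopic policy, imperfect sensing, approximation ratio, opportunistic spectrum access.

## I. Introduction

The user of an opportunistic communication system faces $N$ channels whose availability changes at random, and can sense only $k$ of them per slot. The channels evolve whether or not they are sensed, so choosing what to sense is a restless multi-armed bandit (RMAB) problem [1]. The simplest rule is the myopic policy, which senses the $k$ channels most likely to be good.

For identical, positively correlated channels, Wang, Chen, Liu and Al Agha [2] proved that this rule is optimal under imperfect sensing for every *regular* utility, subject to two conditions. One bounds the false alarm probability $\epsilon$, and the other bounds the discount factor $\beta$. Both can be restrictive. The bound on $\epsilon$ tends to zero when good channels become scarce at a fixed correlation. The bound on $\beta$ is zero for a user who needs $m\ge2$ channels at once, as in channel aggregation. We ask whether the myopic policy is at least nearly optimal when the conditions fail.

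We answer this for a stationary start and for nonnegative utilities that saturate at a demand $m$ much smaller than $k$. Such a user has far more sensors than it needs channels, so one might expect myopia to cost little. The answer depends on false alarms.

- For fixed $\epsilon\in(0,1)$ and $\beta\in(0,1]$, the worst-case ratio of optimal to myopic reward is exponential in $m$. When $m=o(k)$, its exact base is $R(\epsilon)$ (Theorem 1). For $\epsilon\le2-\sqrt2$, the lower bound needs only $2k$ channels and three slots.
- If only the discount condition of [2] is dropped, the base is $1$ (Corollary 1).
- For $\epsilon$ bounded away from $1$, uniform asymptotic optimality at every fixed demand holds exactly when $\epsilon$ times the channel correlation vanishes as good channels become scarce (Theorem 2).

The loss has a simple cause. After a possible false alarm, a channel is worth a second look. The myopic policy spreads its looks evenly over all channels. A better policy leaves $k$ channels in reserve, since it can sense them in the decisive slot anyway, and spends all earlier looks on the others. Most of our work goes into proving that no adaptive policy achieves a larger base, for any number of channels, correlation or horizon.

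Section II sets up the model. Section III contains the results and discusses their scope. Section IV reviews earlier work, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Channel Model and Imperfect Sensing

We use the model of [2]. The states $S_i(t)\in\{0,1\}$, $1\le i\le N$, are independent Markov chains with common transition probabilities $0<p_{01}<p_{11}<1$. State $1$ is good. In slot $t=1,\dots,T$ the user senses a set $\mathcal A(t)$ of $k$ channels.

A sensed good channel returns an acknowledgement (ACK) with probability $1-\epsilon$, independently of everything else, where $0\le\epsilon<1$. A bad channel never returns one. This is the meaning of $\epsilon$ in the belief update of [2]. Decisions are based on past actions and ACKs. Put

$$\mu=1-\epsilon,\qquad \lambda=p_{11}-p_{01},\qquad \omega_0=\frac{p_{01}}{1-\lambda}.$$

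The belief $\omega_i(t)$ is the conditional probability that $S_i(t)=1$. Given the history, the channel states are independent, and

$$\omega_i(t+1)=\begin{cases}p_{11}, & i\in\mathcal A(t),\ \text{ACK},\\ \tau(\varphi(\omega_i(t))), & i\in\mathcal A(t),\ \text{no ACK},\\ \tau(\omega_i(t)), & i\notin\mathcal A(t),\end{cases}$$

where $\tau(x)=\lambda x+(1-\lambda)\omega_0$ and $\varphi(x)=\epsilon x/(1-\mu x)$. Except in one example in Section III-C, **the start is stationary**: $\omega_i(1)=\omega_0$ for all $i$.

**Lemma 1.** *The maps $\tau$ and $\varphi$ are nondecreasing. For $0\le x<1$,*

$$\epsilon x\le\varphi(x)\le x,\qquad \mu x+(1-\mu x)\varphi(x)=x,\qquad \varphi(\tau(x))<\tau(\varphi(x)).$$

*Proof.* Only the last claim is not immediate. Since $\varphi$ is convex, $\varphi(\tau(x))\le\lambda\varphi(x)+(1-\lambda)\varphi(\omega_0)$, and $\varphi(\omega_0)<\omega_0$. ∎

### B. Utilities and the Myopic Sensing Policy

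Let $X_t$ be the number of good channels in $\mathcal A(t)$. Fix $\alpha\in[\mu,1]$, and let $Y_t$ count each of them independently with probability $\alpha$. Taking $\alpha=1$ counts good channels, and taking $\alpha=\mu$ gives the law of the number of ACKs.

**Definition 1.** A utility has *demand* $m$, where $1\le m\le k$, if the slot reward is $f(Y_t)$ for a nonnegative, nondecreasing, nonzero function $f$ that is constant on $\{m,\dots,k\}$. The *threshold utility* is $f(y)=\mathbf 1\{y\ge m\}$.

The expected slot reward $F$ is then symmetric, nondecreasing and affine in each sensed belief. This is what [2], [3] call regular. The myopic policy senses the $k$ largest beliefs, with ties broken arbitrarily.

For $\beta\in(0,1]$, a policy $\pi$ has value $V^\pi=\sum_{t=1}^T\beta^{t-1}\mathbb E f(Y^\pi_t)$. We write $V^{\rm my}$ for the myopic value and $V^*$ for the optimal value with the same detector.

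Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme values of $F(1,\cdot)-F(0,\cdot)$ on $[0,1]^{k-1}$. Theorem 1 of [2] states that $V^*=V^{\rm my}$, for initial beliefs in $[p_{01},p_{11}]$, if

$$\epsilon<\frac{p_{01}(1-p_{11})}{p_{11}(1-p_{01})}\tag{C1}$$

and

$$\beta\le\frac{\Delta_{\min}}{\Delta_{\max}\left[\mu(1-p_{01})+\frac{\epsilon\lambda}{1-\mu\lambda}\right]}.\tag{C2}$$

Our proofs do not use that theorem.

## III. Analysis of the Loss of the Myopic Policy under False Alarms

We first attach a number to each sensing schedule and show that it controls the whole distribution of $X_t$. We then derive the main theorems and discuss them through examples. The following notation is used throughout.

- $X\preceq Y$ means $\Pr(X\ge j)\le\Pr(Y\ge j)$ for all $j$. This order is preserved by the thinning that produces $Y_t$ from $X_t$.
- $\mathrm{Ber}$, $\mathrm{Bin}$ and $\mathrm{Poi}$ denote Bernoulli, binomial and Poisson variables. They are independent when summed.
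- $D_t=\min\{D,t-1\}$, where $\Pr(D\ge j)=\lambda^j$ for $j=0,1,\dots$. The symbol $\mathbb E_D$ averages over $D$ alone, and $0^0=1$.
- $\Gamma(y)=y(1-y)/(2-y)$, so that $R(\epsilon)=1+\max_{h\ge1}\Gamma(\epsilon^h)$.
- $\widehat R=\min\{R(\epsilon),\,1+\epsilon\lambda^2\}$.

On $[0,1]$, the function $\Gamma$ increases up to $y=2-\sqrt2$ and then decreases. Hence $R(\epsilon)\le4-2\sqrt2$, and

$$R(\epsilon)=\frac{2-\epsilon^2}{2-\epsilon}\qquad\text{for }\epsilon\le2-\sqrt2 .$$

### A. Definition and Properties of the Coverage

**Definition 2.** Given $\mathcal A(1),\dots,\mathcal A(t)$, define auxiliary beliefs by $u_i(1)=\omega_0$ and

$$u_i(s+1)=\begin{cases}\tau(\epsilon u_i(s)),& i\in\mathcal A(s),\\ \tau(u_i(s)),& i\notin\mathcal A(s).\end{cases}$$

The *coverage* in slot $t$ is $H_t=N\omega_0-\sum_{i\notin\mathcal A(t)}u_i(t)$.

Informally, $u_i(t)$ is the chance that channel $i$ is good and undiscovered. The coverage counts the good channels that have been discovered or are being sensed now.

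Let $n_i(j)$ be the number of slots among $t-j,\dots,t-1$ in which channel $i$ is sensed. Unrolling the recursion gives

$$u_i(t)=\omega_0\,\mathbb E_D\,\epsilon^{n_i(D_t)}.\tag{1}$$

Our benchmark is the round-robin schedule, which senses the first $k$ channels of a list and moves them to the end. Indexing channels by their current position in the list, define

$$n_i^\circ(j)=\left\lfloor\frac{i-1+kj}{N}\right\rfloor,\qquad z_t(i)=\omega_0\,\mathbb E_D\,\epsilon^{n_i^\circ(D_t)},\qquad \Lambda_t=N\omega_0-\sum_{i>k}z_t(i).\tag{2}$$

The number $z_t(i)$ is nonincreasing in both $i$ and $t$. Therefore

$$k\omega_0=\Lambda_1\le\Lambda_2\le\cdots.\tag{3}$$

**Lemma 2 (Poisson bound).** *If a policy has $H_t\le H$ almost surely for a constant $H$, then $X_t\preceq\mathrm{Poi}(H/(1-\omega_0))$.*

*Proof.* See Appendix A. ∎

**Lemma 3 (Largest coverage).** *Every schedule has $H_t\le\widehat R\,\Lambda_t$.*

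*Proof.* See Appendix B. ∎

**Lemma 4 (Binomial bound).** *Let $K$ be an integer with $1\le K\le k/4$, and let $0<U\le\min\{1,\Lambda_t/K\}$. Then*

$$X_t^{\rm my}\succeq\mathrm{Bin}\big(K,\ U(1-U)(1-4K/k)\big).$$

*Proof.* See Appendix C. ∎

Lemmas 2 and 3 bound every adaptive policy in terms of $\Lambda_t$. Lemma 4 shows that the myopic policy nearly attains $\Lambda_t$ when $\Lambda_t\ll k$. It does not require the list description of the myopic policy used in [2], which can fail without (C1).

### B. Worst-Case Loss of Myopic Sensing

For the lower bound, take $N=2k$ and $T=2h+1$, and split the channels into $k$ pairs. The *reserve policy* senses the first channel of every pair in slots $1,\dots,2h$. In slot $T$ it senses the first channel of a pair if that channel has ever returned an ACK, and otherwise senses the second. Put

$$\underline c=1+\mu\lambda\sum_{l=0}^{h-1}(\epsilon\lambda^2)^l,\qquad \overline c=1+\mu\lambda\sum_{l=0}^{2h-1}(\epsilon\lambda)^l .$$

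**Lemma 5 (Reserve policy).** *Let $N=2k$, $T=2h+1$, $\epsilon>0$ and $\omega_0<\min\{(\epsilon\lambda)^{2h-1},1/(2h)\}$. Set*

$$\nu=\frac{k\omega_0\underline c}{1-\omega_0},\qquad q=\omega_0(\overline c-2h\omega_0).$$

*Then $X_t^{\rm my}\preceq\mathrm{Poi}(\nu)$ for all $t\le T$, whereas the reserve policy has $X_T\succeq\mathrm{Bin}(k,q)$.*

*Proof.* See Appendix D. ∎

**Theorem 1.** *Assume a stationary start. Let $0\le\epsilon<1$, $0<\beta\le1$ and $1\le m\le k$, and put $\eta=\big(m/((1-\epsilon)k)\big)^{1/3}$.*

*(a) If $\eta\le1/20$, then for all $N\ge k$, $T\ge1$, $0<p_{01}<p_{11}<1$ and all utilities of demand $m$,*

$$\frac{V^*}{V^{\rm my}}\le\left(\frac{\min\{R(\epsilon),\,1+\epsilon\lambda^2\}}{1-11\eta}\right)^m.$$

*If also $\omega_0>\eta$, the numerator can be replaced by $1$.*

*(b) Let $\epsilon>0$, and let $h$ attain the maximum defining $R(\epsilon)$. For $N=2k$, $T=2h+1$ and the threshold utility with any $\alpha\in[\mu,1]$,*

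$$\sup_{0<p_{01}<p_{11}<1}\frac{V^*}{V^{\rm my}}\ge\frac{\beta^{2h}}{2h+1}\Big[\Big(1-\frac mk\Big)R(\epsilon)\Big]^m.$$

*In particular, for fixed $\epsilon$ and $\beta$, the worst-case ratio is $(R(\epsilon)+o(1))^m$ as $m\to\infty$ with $m/k\to0$.*

*Proof.* (a) We use two elementary inequalities, valid for $c\ge1$, $x\ge0$, $p\in[0,1]$ and $1\le j\le K$:

$$\Pr(\mathrm{Poi}(cx)\ge j)\le c^j\Pr(\mathrm{Poi}(x)\ge j),\tag{4}$$

$$\Pr(\mathrm{Bin}(K,p)\ge j)\ge\Pr(\mathrm{Poi}((K-j+1)p)\ge j).\tag{5}$$

The left side of (4) equals $c^j\int_0^x v^{j-1}e^{-cv}\,dv/(j-1)!$, and $e^{-cv}\le e^{-v}$. For (5), take $K$ independent exponential clocks of rate $1$. Each rings by time $p$ with probability at most $p$, and the total rate is at least $K-j+1$ until the $j$th ring.

Let $K=\lceil\eta k\rceil$. Since $\eta k=m/(\mu\eta^2)\ge1$, we have $K\le2\eta k\le k/4$ and $m\le\eta K$. Fix a policy $\pi$, a slot $t$ and $1\le j\le m$. There are two cases.

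*Case 1: $\Lambda_t\le\eta K$.* By (3), $\omega_0\le\eta$. Lemmas 2 and 3 give

$$Y_t^\pi\preceq\mathrm{Poi}\big(\alpha\widehat R\Lambda_t/(1-\eta)\big).$$

Apply Lemma 4 with $U=\Lambda_t/K$, and then (5). Since $(1-\eta)^2(1-8\eta)\ge1-10\eta$,

$$\Pr(Y_t^{\rm my}\ge j)\ge\Pr\big(\mathrm{Poi}((1-10\eta)\alpha\Lambda_t)\ge j\big).$$

By (4),

$$\Pr(Y_t^\pi\ge j)\le\Big(\frac{\widehat R}{1-11\eta}\Big)^m\Pr(Y_t^{\rm my}\ge j).\tag{6}$$

*Case 2: $\Lambda_t>\eta K$.* By Lemma 4 with $U=\eta$, $Y_t^{\rm my}$ dominates a binomial variable with mean

$$x\ge\mu K\eta(1-\eta)(1-8\eta)\ge\frac{m}{2\eta}\ge10m.$$

Chebyshev's inequality gives $\Pr(Y_t^{\rm my}<m)\le x/(0.9x)^2\le3\eta$. So (6) holds even with $1$ in place of $\widehat R$. If $\omega_0>\eta$, only this case occurs.

The function $f$ is a nonnegative combination of the constant $1$ and the indicators $\mathbf 1\{y\ge j\}$, $j\le m$. Summing (6) with these coefficients and the weights $\beta^{t-1}$ proves (a).

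(b) We have $\Pr(\mathrm{Poi}(\alpha\nu)\ge m)\le(\alpha\nu)^m/m!$ and $\Pr(\mathrm{Bin}(k,\alpha q)\ge m)\ge\binom km(\alpha q)^m(1-q)^k$. Under the hypotheses of Lemma 5, it follows for every $h\ge1$ that

$$\frac{V^*}{V^{\rm my}}\ge\frac{\beta^{2h}}{2h+1}(1-q)^k\left[\Big(1-\frac mk\Big)\frac{(1-\omega_0)(\overline c-2h\omega_0)}{\underline c}\right]^m.\tag{7}$$

The parameters $\omega_0,\lambda\in(0,1)$ can be chosen freely. Let $\omega_0\to0$ and then $\lambda\to1$. Then $q\to0$, $\overline c\to2-\epsilon^{2h}$ and $\underline c\to2-\epsilon^h$, which proves (b). ∎

For fixed $m$ and $k\to\infty$, the two bounds differ only by the factor $\beta^{2h}/(2h+1)$, which does not depend on $m$. Under (C1), the exponential growth disappears in this limit.

**Corollary 1.** *Under the hypotheses of Theorem 1(a) and condition (C1), $V^*/V^{\rm my}\le(1-12\eta)^{-m}$ for every $\beta\in(0,1]$.*

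*Proof.* Since $\lambda\le p_{11}(1-p_{01})$, condition (C1) gives $\epsilon\lambda\le p_{01}\le\omega_0$. Thus either $\omega_0>\eta$ or $\widehat R\le1+\eta$. Finally, $(1+\eta)(1-12\eta)\le1-11\eta$. ∎

We can now say exactly how far (C1) may be relaxed if the aim is asymptotic optimality. Let $\mathcal C$ be a nonempty set of admissible triples $(p_{01},p_{11},\epsilon)$. Let $\rho_{k,m}(\mathcal C)$ be the supremum of $V^*/V^{\rm my}$ over $\mathcal C$, all $N\ge k$, all $T$ and all utilities of demand $m$.

**Theorem 2.** *Assume a stationary start, fix $\beta\in(0,1]$, and suppose that $\sup_{\mathcal C}\epsilon<1$. The following are equivalent.*

1. *For every fixed $m$, $\rho_{k,m}(\mathcal C)\to1$ as $k\to\infty$.*
2. *Along every sequence in $\mathcal C$ with $\omega_0\to0$, we have $\epsilon(p_{11}-p_{01})\to0$.*

*If they fail, then $\liminf_{k\to\infty}\rho_{k,m}(\mathcal C)$ grows exponentially in $m$.*

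*Proof.* Suppose 2 holds. For fixed $m$, $\eta\to0$ uniformly on $\mathcal C$ as $k\to\infty$. On the triples with $\omega_0\le\eta$, condition 2 makes $\epsilon\lambda^2$ tend to $0$ uniformly. On the others, the numerator in Theorem 1(a) can be taken to be $1$. Hence 1 holds.

Suppose 2 fails. Some sequence in $\mathcal C$ then has $\omega_0\to0$, $\epsilon\to\epsilon_*\in(0,1)$ and $\lambda\to\lambda_*\in(0,1]$. Applying (7) with $h=1$ along it gives

$$\liminf_{k\to\infty}\rho_{k,m}(\mathcal C)\ge\frac{\beta^2}{3}\left(1+\frac{(1-\epsilon_*)\epsilon_*\lambda_*^2}{1+(1-\epsilon_*)\lambda_*}\right)^m.$$

This grows exponentially in $m$, so 1 fails. ∎

### C. Discussion

*The loss is not confined to tiny rewards.* Take $p_{01}=0.001$, $p_{11}=0.901$, $\epsilon=1/2$, $N=2k$ and $T=3$. Lemma 5 gives $\nu<0.0147k$ and $q>0.0163$. Consider the threshold utility with $\alpha=1$ and $m=\lceil0.0155k\rceil$. As $k\to\infty$, the reserve policy meets the demand in slot 3 with probability tending to $1$. The myopic policy meets it in any slot with probability exponentially small in $k$.

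*The loss is not confined to short horizons.* For fixed $\epsilon,\lambda\in(0,1)$, the ratio $\overline c/\underline c$ in (7) exceeds $1$ for every $h$. As $h\to\infty$, it tends to

$$\frac{1+\mu\lambda/(1-\epsilon\lambda)}{1+\mu\lambda/(1-\epsilon\lambda^2)}>1.$$

*Sensing $k$ channels and using one.* The second application in [2] has $F=1-\prod_i(1-\mu\omega_i)$, which is our threshold utility with $m=1$ and $\alpha=\mu$. Fix $\epsilon$ and let $k\to\infty$. By Theorem 1(a), the myopic policy earns at least a fraction $(2+\sqrt2)/4-o(1)$ of the optimum, or about $85\%$, uniformly in the channel parameters, $N$, $T$ and $\beta$. Under (C1), the fraction tends to $1$.

*The upper bound needs the stationary start.* Let $N=2k$, $T=2$ and $0<\epsilon\le2-\sqrt2$. Give $k$ channels initial belief $x$ and the others initial belief $\varphi(x)$. Let $p_{01}\to0$ and $p_{11}\to1$. The myopic value is continuous in this limit, because it depends only on the sorted beliefs.

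In the limit, sensing the first group twice is myopic, and gives $X_1,X_2\sim\mathrm{Bin}(k,x)$. Sensing the second group and keeping the first in reserve gives $X_2\sim\mathrm{Bin}(k,\,x+(1-x)\mu\varphi(x))$. As $x\to0$, the ratio for the threshold utility is therefore at least $\frac\beta2(1+\epsilon\mu)^m-o(1)$. The base $1+\epsilon\mu$ exceeds $R(\epsilon)$. We do not determine the exact base for arbitrary initial beliefs.

*Other limits of the results.* Theorem 1(a) is asymptotic in nature, since it requires $k\ge8000m/(1-\epsilon)$. It does not cover $m$ close to $k$. Threshold utilities with $m\ge2$ violate (C2), so our examples do not decide whether (C1) is needed for exact optimality when (C2) holds.

## IV. Related Work

For perfect sensing and linear utility, Zhao, Krishnamachari and Liu [4] identified the round-robin structure of the myopic policy. Its optimality for positively correlated channels was proved in [5] for $k=1$ and in [6] for all $k$. Wang and Chen [3] introduced regular utilities. Liu, Liu and Ahmad [7] gave sufficient conditions for optimality when only some of the sensed channels can be used. For a user who transmits on one channel, [7] and [8] give numerical counterexamples with perfect sensing and unequal initial beliefs. The reward differences reported in those examples are below $10^{-3}$.

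Under imperfect sensing, Liu, Zhao and Krishnamachari [9] established the structure of the myopic policy under a false alarm bound, and proved optimality for two channels. That paper and [10] also bound the approximation factor for the throughput objective. The work closest to ours is [2]. Its sequel [11] allows any $\epsilon$ under a different discount condition, which for our model reads $\Delta_{\min}/\Delta_{\max}\ge\sum_{i=1}^{T-1}(\beta\lambda)^i$. Liu, Weber and Zhang [12] study index policies, and prove myopic optimality for homogeneous arms with linear reward under a bound on $\epsilon$. These results do not cover threshold utilities with $m\ge2$, and we know of no earlier matching bounds on the loss of the myopic policy as a function of $\epsilon$.

Three ingredients of our proofs have precedents. Leaving the final choice unexamined is the principle of whereabouts search, due to Tognetti [13] and Kadane [14], in which one stationary object is sought and its location may be guessed at the end. Lemma 2 is modeled on the classical time change of a point process by its compensator. Bounding the myopic policy by a simpler system with pessimistic beliefs, as in Lemma 4, goes back to [4], [9].

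## V. Conclusion

For a stationary start and demand $m=o(k)$, the two conditions of [2] play different roles. Dropping the discount condition alone costs a factor $e^{o(m)}$. Dropping the false alarm condition as well costs $(R(\epsilon)+o(1))^m$ in the worst case, and a policy that keeps half of the channels in reserve attains this base. The exact base for arbitrary initial beliefs remains open.

## Appendix A: Proof of Lemma 2

By Lemma 1 and induction, $u_i(s)\le\omega_i(s)$. For $s\le t$, let $\mathcal F_s$ be the history up to and including the choice of $\mathcal A(s)$, with any randomization of the policy included in $\mathcal F_1$. Define

$$P_i(s)=\tau^{t-s}(\omega_i(s)),\qquad c_i(s)=\tau^{t-s}(u_i(s)).$$

Let $\mathcal F_{t+1}$ also reveal $S_i(t)$ for $i\in\mathcal A(t)$. For these channels set $P_i(t+1)=S_i(t)$ and $c_i(t+1)=0$. For the others, leave both values unchanged.

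Given $\mathcal F_s$, the variables $P_i(s+1)$ are independent with means $P_i(s)$. The numbers $c_i(s+1)$ are determined by $\mathcal F_s$, and $c_i(s+1)\le c_i(s)\le\omega_0$. Also $c_i(s)\le P_i(s)$. Put

$$g_i(s)=\frac{P_i(s)-c_i(s)}{1-c_i(s)}\in[0,1],\qquad B_s=\frac H{1-\omega_0}-\sum_{i=1}^N\ln\frac{1-c_i(s)}{1-\omega_0}.$$

The sequence $B_s$ is nonincreasing. Since $\ln(1+x)\le x$, we have $B_{t+1}\ge(H-H_t)/(1-\omega_0)\ge0$.

Let $Z_s$ have conditional law $\mathrm{Poi}(B_s)+\sum_i\mathrm{Ber}(g_i(s))$ given $\mathcal F_s$. Then $Z_1\sim\mathrm{Poi}(H/(1-\omega_0))$ and $Z_{t+1}\ge X_t$. It remains to show $Z_{s+1}\preceq Z_s$.

Condition on $\mathcal F_s$, and put $\nu_i=\ln\frac{1-c_i(s+1)}{1-c_i(s)}\ge0$. The Bernoulli terms of $Z_{s+1}$ are independent, and the $i$th is zero with probability

$$\frac{1-P_i(s)}{1-c_i(s+1)}=(1-g_i(s))e^{-\nu_i}.$$

It therefore has the law of $\min\{1,\mathrm{Ber}(g_i(s))+\mathrm{Poi}(\nu_i)\}$. Dropping the minimum and using $B_{s+1}+\sum_i\nu_i=B_s$ gives $Z_{s+1}\preceq Z_s$. ∎

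## Appendix B: Proof of Lemma 3

If $N=k$, then $H_t=\Lambda_t$. Otherwise put $M=N-k$ and $r=k/M$. For $0\le j<t$, define

$$G(j)=N-\sum_{i\notin\mathcal A(t)}\epsilon^{n_i(j)},\qquad G^\circ(j)=N-\sum_{i>k}\epsilon^{n_i^\circ(j)}.$$

By (1) and (2), $H_t=\omega_0\mathbb E_DG(D_t)$ and $\Lambda_t=\omega_0\mathbb E_DG^\circ(D_t)$.

Let $\psi$ be the piecewise linear interpolation of $n\mapsto\epsilon^n$ on the nonnegative integers. It is convex and nonincreasing. Fix $j$, and let $h=n_{k+1}^\circ(j)=\lfloor k(j+1)/N\rfloor$.

The $N$ numbers $n_i^\circ(j)$ sum to $kj$. They are at most $h$ for $i\le k$, and lie in $\{h,h+1\}$ for $i>k$. Their average $x$ over $i>k$ thus satisfies

$$x\ge h,\qquad kj/M\le x+rh,\qquad G^\circ(j)=N-M\psi(x).$$

Every schedule has $\sum_in_i(j)=kj$, so Jensen's inequality gives $G(j)\le N-M\psi(x+rh)$. By convexity, $\psi(x)-\psi(x+rh)$ is nonincreasing in $x$. Writing $y=\epsilon^h$, we obtain

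$$G(j)-G^\circ(j)\le M\,[\,y-\psi(h+rh)\,],\qquad G^\circ(j)\ge M(1+r-y).\tag{8}$$

**The bound $1+\epsilon\lambda^2$.** The right slope of $\psi$ at $h$ is $-\mu\epsilon^h$. Hence (8) gives $G(j)-G^\circ(j)\le kh\mu\epsilon^h\le k\epsilon$. Moreover, $G(0)=G^\circ(0)=k$ and $G(1)\le k+\mu\min\{k,M\}=G^\circ(1)$. Since $\Pr(D_t\ge2)\le\lambda^2$, (3) yields

$$H_t\le\Lambda_t+k\omega_0\epsilon\lambda^2\le(1+\epsilon\lambda^2)\Lambda_t.$$

**The bound $R(\epsilon)$.** We show $G(j)-G^\circ(j)\le(R(\epsilon)-1)G^\circ(j)$ for each $j$. If $h=0$ or $\epsilon=0$, this follows at once from (8). So assume $h\ge1$ and $0<y<1$.

Suppose first that $r>1$. Then $N<2k$, so $h\ge\lfloor(j+1)/2\rfloor\ge j/2$, and every $n_i(j)$ is at most $2h$. Therefore $G(j)-G^\circ(j)\le M(y-y^2)$, while $G^\circ(j)\ge M(2-y)$. The ratio is at most $\Gamma(y)\le R(\epsilon)-1$.

Now suppose $r\le1$. By (8), it suffices to prove

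$$y-\psi(h+rh)\le(R(\epsilon)-1)(1+r-y)\qquad\text{for all }r\in[0,1].$$

Both sides are affine in $r$ between consecutive multiples of $1/h$, and $r=0$ is trivial. We may thus take $r=l/h$ with an integer $1\le l\le h$, and must bound

$$Q=\frac{y(1-y^r)}{1+r-y}.$$

*Case 1: $y\le1/2$.* By convexity, $y^{1-r}\le2^{-(1-r)}\le(1+r)/2$. This rearranges to $y/(1+r-y)\le y^r/(2-y^r)$. Hence $Q\le\Gamma(y^r)=\Gamma(\epsilon^l)$.

*Case 2: $y>1/2$.* We have $\ln(1/y)\ge2(1-y)/(1+y)$, and $2y(2-y)\ge1+y$ on $[1/2,1]$. Hence

$$y^r-y\ge(1-r)\,y\ln\frac1y\ge(1-r)\frac{1-y}{2-y}.$$

This gives $1-y^r\le(1-y)(1+r-y)/(2-y)$, so $Q\le\Gamma(y)=\Gamma(\epsilon^h)$.

In both cases $Q\le R(\epsilon)-1$. Averaging over $D_t$ completes the proof. ∎

## Appendix C: Proof of Lemma 4

**Step 1: lower bounds on the sorted beliefs.** The variable $D_{s+1}$ is $0$ with probability $1-\lambda$, and otherwise has the law of $1+D_s$. By (2),

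$$z_{s+1}(i)=\begin{cases}\tau(z_s(i+k)),& i\le N-k,\\ \tau(\epsilon z_s(i+k-N)),& i>N-k.\end{cases}\tag{9}$$

We claim that, under the myopic policy, the $i$th largest belief in slot $s$ is always at least $z_s(i)$. This holds for $s=1$. If it holds in slot $s$, the channel of rank $i$ has next belief at least $\tau(\epsilon z_s(i))$ when $i\le k$, and at least $\tau(z_s(i))$ when $i>k$. By (9), these bounds are a permutation of the nonincreasing vector $z_{s+1}$, which proves the claim.

**Step 2: the contribution of each rank.** For $i\le k$, put

$$a_s(i)=z_s(i)+\mu\sum_{s'<s}\lambda^{s-s'}z_{s'}(i).$$

This is nonincreasing in $i$. By (9), the deficit $d_s=N\omega_0-\sum_{i\le N}z_s(i)$ satisfies $d_1=0$ and $d_{s+1}=\lambda\big(d_s+\mu\sum_{i\le k}z_s(i)\big)$. Consequently

$$\sum_{i\le k}a_s(i)=\Lambda_s.\tag{10}$$

Since $n_1^\circ(j+1)\ge n_k^\circ(j)$, we have $z_{s+1}(1)\le\tau(z_s(k))$. Equivalently,

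$$\omega_0-z_{s+1}(1)\ge\lambda\big[(\omega_0-z_s(1))+(z_s(1)-z_s(k))\big].$$

Iterating gives $\sum_{s<t}\lambda^{t-s}(z_s(1)-z_s(k))\le\omega_0-z_t(1)$, so $a_t(1)-a_t(k)\le\omega_0$. With (3) and (10), this yields

$$a_t(i)\le2\Lambda_t/k\qquad(i\le k).\tag{11}$$

**Step 3: an independent comparison system.** Let $L=\lfloor k/K\rfloor$ and $\xi=KU/\Lambda_t\le1$. Consider $K$ independent groups. Each has a *keeper*, with belief $y_s$ starting from $y_1=0$, and *scouts* $l=2,\dots,L$, with beliefs $\xi z_s(lK)$.

In each slot $s<t$, a member with belief $v$ independently receives an ACK with probability $\mu v$. If some member of the group does, set $y_{s+1}=\lambda$. Otherwise set $y_{s+1}=\lambda\varphi(y_s)$. In slot $t$, a member with belief $v$ is independently declared good with probability $v$.

We couple this system to the myopic policy so that the keepers can always be matched to distinct channels with beliefs at least their own. This is possible in slot $1$. Whenever it is possible, the keepers can be matched to the channels of ranks $1,\dots,K$. By Step 1, the $K$ scouts of index $l$ can be matched in the same way to ranks $(l-1)K+1,\dots,lK$. All these channels are sensed.

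Give each member a fresh uniform random variable, and use it to generate both its own ACK and that of its channel. Unmatched sensed channels use separate variables. The matching depends only on the past, so both systems have the correct laws. An ACK for a member implies an ACK for its channel.

If a group receives an ACK, one of its channels has next belief $p_{11}\ge\lambda$. Otherwise, the keeper's channel has next belief at least $\lambda\varphi(y_s)$. These channels are distinct for distinct groups, so the matching persists.

Coupling the states in slot $t$ in the same way gives $X_t^{\rm my}\succeq\mathrm{Bin}(K,p)$, where $p$ is the probability that a group has a good member.

**Step 4: estimating $p$.** Put $\bar y_s=\mathbb Ey_s$ and $\sigma_s=\xi\sum_{l=2}^Lz_s(lK)$. The probability $\kappa_s$ that some scout of a given group receives an ACK satisfies $\mu\sigma_s(1-\sigma_s)\le\kappa_s\le\mu\sigma_s$. By the identity in Lemma 1,

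$$\bar y_{s+1}=\lambda\,[\,\bar y_s+(1-\bar y_s)\kappa_s\,].\tag{12}$$

Let

$$W_s=\sigma_s+\mu\sum_{s'<s}\lambda^{s-s'}\sigma_{s'}=\xi\sum_{l=2}^La_s(lK).$$

For $s\le t$, relations (12), (10) and (3) give $\bar y_s+\sigma_s\le W_s\le\xi\Lambda_s/K\le U$. Hence $(1-\bar y_s)(1-\sigma_s)\ge1-U$. Substituting in (12) gives $\bar y_t\ge(1-U)(W_t-\sigma_t)$, and so

$$p\ge\bar y_t+(1-\bar y_t)\sigma_t(1-\sigma_t)\ge(1-U)W_t.$$

Finally, $(L+1)K>k$ and $a_t$ is nonincreasing. By (10) and (11),

$$W_t\ge\frac\xi K\sum_{i=2K+1}^ka_t(i)\ge U\Big(1-\frac{4K}k\Big).\qquad∎$$

## Appendix D: Proof of Lemma 5

**The myopic policy.** Let $\hat\omega_i(s)$ be the posterior at the end of slot $s$. It equals $1$, $\varphi(\omega_i(s))$ or $\omega_i(s)$, and $\omega_i(s+1)=\tau(\hat\omega_i(s))$. We establish two facts.

*First, a channel that has returned an ACK is sensed in every later slot up to $T$.* Suppose this holds through slot $s\le2h$. All channels acknowledged so far then lie in $\mathcal A(s)$, so there are at most $k$ of them. Since $\varphi(\tau(x))\ge\epsilon\lambda x$, their posteriors are at least $(\epsilon\lambda)^{2h-1}>\omega_0$. Every other channel has posterior at most $\omega_0$. The acknowledged channels therefore lie in $\mathcal A(s+1)$.

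*Second, a channel that has never returned an ACK is not sensed in two consecutive slots.* We prove by induction that, if channel $i$ has no ACK before slot $s$, then

$$\varphi(\omega_i(s))<\omega_{i'}(s)\qquad\text{for all }i'\ne i.\tag{13}$$

This holds for $s=1$. Suppose it holds in slot $s$ and that $i$ still has no ACK. We check that $\varphi(\hat\omega_i(s))\le\hat\omega_{i'}(s)$.

- If $i'$ returns an ACK, the inequality is trivial.
- If $i'$ is not sensed, it follows from (13) and $\hat\omega_i(s)\le\omega_i(s)$.
- If $i'$ is sensed without an ACK, then $\hat\omega_i(s)\le\omega_{i'}(s)$. This follows from (13) when $i$ is sensed, and from the myopic rule when it is not. Now apply $\varphi$.

The last inequality of Lemma 1 then gives (13) in slot $s+1$. By (13), a never-acknowledged channel sensed in slot $s$ ranks strictly below all $k$ unsensed channels in slot $s+1$. This proves the second fact.

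By the first fact, a channel $i\notin\mathcal A(t)$ has never returned an ACK. By the second, $n_i(j)\le\lceil j/2\rceil$. Using (1) and $t-1\le2h$,

$$H_t\le k\omega_0\big(2-\mathbb E_D\,\epsilon^{\lceil D_t/2\rceil}\big)\le k\omega_0\Big(1+\mu\sum_{l=1}^h\epsilon^{l-1}\lambda^{2l-1}\Big)=k\omega_0\underline c.$$

Lemma 2 now gives $X_t^{\rm my}\preceq\mathrm{Poi}(\nu)$.

**The reserve policy.** The $k$ pairs are independent. A pair contributes a good channel in slot $T$ in each of the following disjoint events.

- The first channel returns no ACK before slot $T$, and the second is good in slot $T$. This has probability at least $(1-2h\omega_0)\omega_0$.
- For a given $j\in\{1,\dots,2h\}$, the first channel is good in slots $T-j,\dots,T$, and its last ACK before slot $T$ is in slot $T-j$. This has probability $\omega_0\mu\epsilon^{j-1}p_{11}^j\ge\omega_0\mu\epsilon^{j-1}\lambda^j$.

These lower bounds sum to $q$. ∎
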